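# TESTING MEANS WITH SMALL MEMORY: SAMPLES VERSUS QUERIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collection of $m$ distributions can be accessed by choosing which distribution to sample (the *query model*), or by receiving labeled samples from randomly selected distributions (the *sampling model*). A query can be simulated by waiting for about $m$ samples. We prove a converse for algorithms with limited memory. Consider any promise problem that depends only on the multiset of means, where the means are bounded away from the endpoints of the domain. Suppose that it can be solved with $s\ge m$ samples, $p$ passes and $M\ge\log_2 m$ bits of memory, where $K=pMs/m\le m^{1/6}$. Then it can be solved with $K^2\,\mathrm{polylog}(m)$ queries, given the average of all the means to within a small multiple of $1/\sqrt s$.

The exponent 2 is optimal. For pairs of collections whose means form a constant number of separated clusters and that differ by $\delta\ge m^{-1/2}$ in a non-degenerate direction, $\Omega(1/\delta^2)$ queries are needed to tell them apart. Yet one pass over $O(m\log m/\delta)$ samples, with $O(\log m)$ bits, suffices.

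## 1. Introduction

We consider questions about the means of a collection $\mathcal D=(D_1,\dots,D_m)$ of distributions over $\{0,\dots,n\}$. Levi, Ron and Rubinfeld [13] studied one such question: do the means lie in an interval of length $\gamma n$, or is the collection $\epsilon$-far from this property? They worked in two models. In the query model the algorithm names an index $i$ and gets a sample from $D_i$. In the sampling model it gets pairs $(i,j)$, with $i$ uniform and $j\sim D_i$. They showed that $\tilde\Theta(1/\epsilon^2)$ queries are necessary and sufficient, and they obtained their sampling algorithm for general domains by simulating their query algorithm.

This raises the question of what a sampling algorithm can do besides simulating queries. If it may store its input, then after $O(m\log m)$ samples it holds data on every distribution. The question becomes interesting when the samples arrive as a stream and memory is limited.

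There is a natural guess. An algorithm with $M$ bits can follow at most about $M$ distributions at a time, and each of them appears once in $m$ samples. Hence $p$ passes over $s$ samples ought to be worth
$$K=pMs/m$$
queries, together with the average of all the sampled values, which is cheap to maintain. The difficulty is that an algorithm need not follow any distribution. It may keep sketches that depend weakly on all of them.

We show that the guess is false, and that up to logarithmic factors the worst case is $K^2$ queries.

### 1.1. Our Contributions

Let $x_i\in[0,1]$ be the mean of $D_i$ divided by $n$. We call $\bar x=\frac1m\sum_i x_i$ the *grand mean*. Fix a constant $0<\eta<1/2$. A *problem about the means* is a pair $(\mathcal Y,\mathcal N)$ of disjoint subsets of $[\eta,1-\eta]^m$, each closed under permuting coordinates. A tester must accept when $x\in\mathcal Y$ and reject when $x\in\mathcal N$, each with probability at least $2/3$. We assume no convexity, and no gap between the two sets.

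FROM SAMPLES TO QUERIES. Our main result applies to every such problem.

**THEOREM 1.** *For every $\eta$ there is $c_0>0$ such that the following holds for all sufficiently large $m$. Suppose that a problem about the means has a tester in the sampling model that uses $s\ge m$ samples, $p$ passes and $M\ge\log_2m$ bits, where $K=pMs/m\le m^{1/6}$. Then it has a tester in the query model that, given any number $\hat\mu$ with $|\hat\mu-\bar x|\le c_0/\sqrt s$, performs $O(K^2\log^{15}m)$ queries.*

The number $\hat\mu$ can be obtained from $O(s)$ samples whose labels have been erased. Thus, within the stated range, every query lower bound that survives revealing the grand mean yields a tradeoff between samples, memory and passes. In particular, the two models have the same efficiently solvable problems.

**COROLLARY 2.** *For a family of problems about the means, with $\eta$ fixed, the following are equivalent.*

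1. *There is a sampling tester with $m\,\mathrm{polylog}(m)$ samples, $\mathrm{polylog}(m)$ bits and $\mathrm{polylog}(m)$ passes.*
2. *There is such a tester with one pass.*
3. *There is a tester that performs $\mathrm{polylog}(m)$ queries when given the grand mean to within $m^{-1/2}\log^{-d}m$, for some constant $d$.*

Theorem 1 fails without $\hat\mu$. Distinguishing $\bar x\le 1/2$ from $\bar x\ge1/2+m^{-1/2}$ takes one counter and $O(m)$ samples, but $\Omega(m)$ queries.

It also fails for $\eta=0$. Compare a collection in which a fraction $\rho\ge1/m$ of the $x_i$ equal $1/2$ with one in which a fraction $2\rho$ equal $1/4$, all other means being $0$. Telling them apart takes $\Omega(1/\rho)$ queries. With $O(m)$ samples one can wait for a nonzero value and then follow its label.

A QUADRATIC SPEEDUP. The square in Theorem 1 is necessary. Fix constants $k\ge2$ and $0<c<1/2$. We call $x,x'$ a *$\delta$-drifted pair* if the following hold.

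- The entries of $x$ take values $a_1<\dots<a_k$ in $[c,1-c]$, at least $c$ apart, with frequencies $q_1,\dots,q_k\ge c$.
- The entries of $x'$ take values $a'_j$ with frequencies $q'_j$, where $|a_j'-a_j|\le\delta$ and $|q'_j-q_j|\le\delta$.
- The grand means are equal, and $\big|\sum_jq'_j(a'_j-a_j)\big|\ge c\delta$.

For example, take the values $\frac14,\frac34$ with equal frequencies, and the values $\frac14+\frac\delta2,\frac34+\frac\delta2$ with frequencies $\frac12+\delta,\frac12-\delta$. Among the directions in which $(a,q)$ can move while preserving the grand mean, the last condition excludes only those near a hyperplane.

**THEOREM 3.** *Let $m$ be sufficiently large, let $m^{-1/2}\le\delta\le c/10$, and let $x,x'$ be a $\delta$-drifted pair. Consider distinguishing the permutations of $x$ from those of $x'$.*

1. *In the query model $\Omega(1/\delta^2)$ queries are required, even given the grand mean.*
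2. *For every integer $1\le b\le1/\delta^2$, there is a one-pass tester with $O(b\log m)$ bits and $O\big(m\log m/(\delta\sqrt b)\big)$ samples.*
3. *If $\delta\ge m^{-1/6}$, then every sampling tester with $s\ge m$ and $M\ge\log_2m$ has $pMs=\Omega\big(m/(\delta\log^8m)\big)$.*

For $b=1$ and $\delta=m^{-1/7}$, the tester in Item 2 satisfies the hypotheses of Theorem 1, and its problem requires $\Omega(K^2/\log^4m)$ queries.

SIMILAR MEANS. Not every problem admits this speedup. In Subsection 6.2 we show that testing similar means with $s\ge m$ samples requires $pMs=\Omega(m/(\epsilon^2\log^3m))$, for all $\gamma\le1/2$ and $\epsilon\le1/30$.

TECHNIQUES. Let $f(x)$ be the acceptance probability of a streaming algorithm. For each coordinate we measure how far $f$ departs from its tangent line when that coordinate alone is changed. We prove that at every point, the sum of these $m$ curvatures is $O(K\log^2m)$ (Lemma 3).

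It follows that the effect of replacing one distribution is an affine function of its mean plus a function of small average curvature. The affine part is accounted for by the grand mean. We give an adaptive query algorithm that estimates the averages of all functions of the second kind simultaneously.

### 1.2. Related Work

The two models were introduced in [12]. The closest work to ours is [13], which simulates queries by samples and does not restrict memory. Learning a population of coin biases from a fixed number of flips per coin was studied in [17, 18]. Adaptive estimation for such populations was studied in [11].

Diakonikolas, Gouleakis, Kane and Rao [5] proved that one-pass uniformity testing over a domain of size $m$ requires $Ms=\Omega(m/\epsilon^2)$, with stronger bounds in part of the range (see [4] for algorithms). Li and Lyu [14] extended this bound to several passes, up to logarithmic factors. Their result is essentially the case $\gamma=0$ of our bound for similar means. Memory lower bounds are also known for entropy estimation [19] and for detecting planted structures [7, 15]. Steinhardt, Valiant and Wager [16] relate memory to statistical queries, which are a different kind of query from ours. We know of no earlier simulation of the sampling model by the query model, and no earlier separation like Theorem 3.

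We use several known ideas. The rectangle property and the information bound in Subsection 4.2 are standard [1]. Splitting a stream at many scales follows Dinur [6] and Lovett and Zhang [15]. Bounds on the advantage that are linear in the information were obtained for set disjointness in [3, 9]. Our treatment of whole blocks is related to the distributed data processing inequality of [2]. The query algorithm combines multilevel Monte Carlo [8] with inverse probability weights [10]. The algorithm of Theorem 3 is a use of control variates.

### 1.3. Further Research

Our bounds are tight when $pM$ is polylogarithmic. For larger memory, Theorem 1 gives about $(pM)^2(s/m)^2$ queries, while Theorem 3 shows only that about $M(s/m)^2$ may be needed. We do not know which is right. The separation is for promise problems, and we do not claim one for testing a property against all $\epsilon$-far collections. The simulation bounds queries and not running time, and we have not optimized the restriction $K\le m^{1/6}$.

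## 2. Preliminaries

Let $L=\ln m$, $B_0=[\eta,1-\eta]$ and $B=[\eta/2,1-\eta/2]$. The letter $C$ denotes positive constants that depend only on $\eta$ and may change from line to line. We assume that $m$ is sufficiently large, and $o(1)$ terms tend to zero with $m$, uniformly in the other parameters.

We write $x^{i\to z}$ for $x$ with its $i$th coordinate replaced by $z$. A *population* is a finitely supported probability measure $\pi$ on $B_0$, and $\bar\pi$ is its mean. The population $\pi_x$ is the distribution of a uniformly selected coordinate of $x$.

It suffices to prove our results for *coins*, that is, for $n=1$. A tester for general collections applies in particular to those supported on $\{0,n\}$. Conversely, a sample $j$ from $D_i$ yields a flip of a coin with bias $x_i$, by reporting heads with probability $j/n$.

A *$(p,M,s)$-algorithm* receives independent samples $X_1,\dots,X_s\in[m]\times\{0,1\}$ from the distribution
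$$P(i,1)=x_i/m,\qquad P(i,0)=(1-x_i)/m.$$
It reads this sequence $p$ times, in order, and holds a state of $M$ bits between samples. The next state may be any function of the current state, the current sample, the position, the pass number, and a random string. The random string is fixed in advance and is not charged to the memory. The output is determined by the last state and the random string. We denote the acceptance probability by $f(x)$. It is a polynomial in $x$.

## 3. Results for the Query Model

In this section we show how to estimate the averages of all functions of the following kind.

**DEFINITION.** A function $g:[0,1]\to\mathbb R$ with $g(0)=g(1)=0$ is *$(\pi,A)$-smooth* if for each $a$ in the support of $\pi$ there are an affine function $\ell_a$ and a number $\Lambda(a)$ such that
$$|g(z)-\ell_a(z)|\le\Lambda(a)(z-a)^2\ \text{ for all } z\in[0,1],\qquad \int\Lambda\,d\pi\le A .$$

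Such a function may be very curved where $\pi$ has little mass. The algorithm therefore keeps flipping coins that appear to lie in sparse regions, and abandons most coins in crowded ones. To measure crowding, let
$$w_T(a)=\big(|a|+T^{-1/2}\big)^{-3},\qquad U_T(z)=\int w_T(z-a)\,d\pi(a).$$
Let $\nu_T(k)$ be the probability of $k$ heads in $T$ flips of a coin whose bias is drawn from $\pi$. We write $y_t$ for the fraction of heads in the first $t$ flips.

Let $R$ be a power of two with $2\le R\le m^{1/3}$, and let $\alpha=c_1/R^2$ for a sufficiently small absolute constant $c_1$. Below, $T$ ranges over $1,2,4,\dots,R$. A *table* is a list of numbers $\hat\nu_T(k)$, $0\le k\le T$. It *fits $\pi$ at level $T$* if for every $k$,
$$|\hat\nu_T(k)-\nu_T(k)|\le\sqrt{\alpha\,\nu_T(k)\,U_T(k/T)}+\alpha\,U_T(k/T). \tag{3.1}$$
It *fits $\pi$* if it does so at all levels.

---

**Algorithm 1** EstimateTable($R$)

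Let $N=\Theta(L^{5/2}/\alpha)$. For $T=1,2,4,\dots,R$, initialize $\hat\nu_T$ to zero and do:

1. Perform $N$ independent trials as follows.
   - Select a coin uniformly, select $r\in[0,1]$ uniformly, and flip the coin once.
   - For $t=1,2,4,\dots,T/2$, let $W_t=\max\{1,\hat U_t(y_t)\}$. If $r>1/W_t$, abandon the trial. Otherwise flip the coin $t$ more times.
   - If the trial is completed with $k$ heads, add $W/N$ to $\hat\nu_T(k)$. Here $W=\max_{t<T}W_t$, and $W=1$ if $T=1$.
2. Define $\hat U_T(z)=\sum_k\hat\nu_T(k)\,w_T(z-k/T)$.

If the number of flips exceeds $CNL^2$, stop and output an arbitrary table.

---

**LEMMA 1.** *Algorithm 1 performs $O(R^2L^{9/2})$ queries. With probability at least $9/10$ its table fits $\pi=\pi_x$.*

*Proof.* The function $U_T$ increases with $T$ and is at least $1/8$ on $[0,1]$. We shall use three elementary inequalities:
$$w_T(a+b)\le w_T(a)\big(1+\sqrt T|b|\big)^3, \tag{3.2}$$
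$$w_T(a)w_T(b)\le8w_T(a+b)\big(w_T(a)+w_T(b)\big),\qquad\sum_kw_T(z-k/T)\le3T^2. \tag{3.3}$$
The first inequality in (3.3) holds because one of $|a|,|b|$ is at least $|a+b|/2$. The second follows from $\int_{\mathbb R}w_T=T$.

Let $\bar U_T(z)=\sum_k\nu_T(k)w_T(z-k/T)$. For a coin of bias $a$, the variable $\sqrt T|y_T-a|$ has bounded third moment. Applying (3.2) in both directions, with Jensen's inequality for the lower bound, gives $\bar U_T=\Theta(U_T)$.

Suppose that the table fits at level $T$. Then $|\hat\nu_T(k)-\nu_T(k)|\le\nu_T(k)/2+2\alpha U_T(k/T)$. By (3.3),
$$|\hat U_T(z)-\bar U_T(z)|\le\bar U_T(z)/2+96\,\alpha T^2\,U_T(z).$$
Since $\alpha T^2\le c_1$, we obtain, with absolute constants,
$$\hat U_T=\Theta(\bar U_T)=\Theta(U_T). \tag{3.4}$$

Now condition on the levels below $T$, and assume that they fit. Imagine that all $T$ flips of a trial are drawn in advance. Given these flips, the trial is completed with probability exactly $1/W$.

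Call the flips *typical* if $|y_t-y_T|\le2\sqrt{3L/t}$ for all powers of two $t\le T$. By Hoeffding's inequality this fails with probability at most $m^{-5}$. For typical flips, (3.2) and (3.4) give $W\le CL^{3/2}U_T(y_T)$.

Fix $k$. Consider the variable that equals $W$ if the trial is typical and is completed with $k$ heads, and equals $0$ otherwise. Its expectation lies in $[\nu_T(k)-m^{-5},\nu_T(k)]$. It is bounded by $V=CL^{3/2}U_T(k/T)$, so its variance is at most $V\nu_T(k)$. By Bernstein's inequality, with probability at least $1-m^{-2}$ the average of $N$ copies is within
$$C\sqrt{LV\nu_T(k)/N}+CLV/N$$
of its expectation. If all trials are typical, then this implies (3.1), by the choice of $N$. There are at most $m$ trials and at most $m$ pairs $(T,k)$. Hence, ignoring the cutoff, all levels fit with probability $1-o(1)$.

It remains to count flips. Partition $[0,1]$ into at most $2\sqrt t$ intervals of length at most $t^{-1/2}$. If $y_t$ falls in one of them with probability $q$, then $\bar U_t\ge qt^{3/2}/8$ throughout that interval. Therefore $\mathrm E[1/\bar U_t(y_t)]\le16/t$. As long as the earlier levels fit, the expected number of flips in a trial is at most
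$$1+\sum_{t<T}t\,\mathrm E[1/W_t]=O(L),$$
where the sum is over powers of two. There are $O(NL)$ trials. By Markov's inequality, the cutoff adds at most $1/20$ to the failure probability. □

**LEMMA 2.** *For every table and every function $g$ there is a number $\hat g$, depending on nothing else, with the following property. If the table fits $\pi$ and $g$ is $(\pi,A)$-smooth, then $|\hat g-\int g\,d\pi|\le CAL^2/R$.*

*Proof.* Given $k$ heads in $T\ge2$ flips, the distribution of $y_{T/2}$ does not depend on the bias. It has mean $k/T$ and variance at most $1/T$. Define
$$\phi_T(k)=g(k/T)-\mathrm E\big[g(y_{T/2})\mid y_T=k/T\big],\qquad \hat g=\sum_{T\ge2}\sum_k\phi_T(k)\,\hat\nu_T(k).$$
With $\nu_T$ in place of $\hat\nu_T$ the sum telescopes to $\mathrm E[g(y_R)]$, because $g(y_1)=0$. By smoothness, this is within $A/R$ of $\int g\,d\pi$.

Subtracting an affine function from $g$ does not change $\phi_T$. Hence, for *every* $a$ in the support of $\pi$,
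$$|\phi_T(k)|\le\Lambda(a)\big(2(k/T-a)^2+1/T\big)\le2\Lambda(a)\big(|k/T-a|+T^{-1/2}\big)^2 .$$
We use this bound inside the integrals that define $\nu_T$ and $U_T$. It gives
$$\sum_k|\phi_T(k)|\,\nu_T(k)\le\frac{2A}T$$
and
$$\sum_k|\phi_T(k)|\,U_T(k/T)\le\int\sum_k\frac{2\Lambda(a)}{|k/T-a|+T^{-1/2}}\,d\pi(a)\le CATL .$$
By (3.1) and the Cauchy–Schwarz inequality, the error at level $T$ is at most $CA\sqrt{\alpha L}+C\alpha ATL\le CAL/R$. There are $O(L)$ levels. □

## 4. Results for the Sampling Model

Let $f$ be the acceptance probability of a $(p,M,s)$-algorithm with $s\ge m$. For $x\in B^m$ define
$$\Lambda_i(x)=\sup_{z\in B,\ z\ne x_i}\frac{\big|f(x^{i\to z})-f(x)-\partial_if(x)(z-x_i)\big|}{(z-x_i)^2}.$$
The next lemma is the only place where the bound on memory is used.

**LEMMA 3.** *There is $\Gamma=CKL^2$ such that $\sum_{i=1}^m\Lambda_i(x)\le\Gamma$ for every $x\in B^m$.*

We derive two consequences in Subsection 4.1 and prove the lemma in Subsection 4.2. Both parts use the variables
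$$\xi_{u,i}=\frac{\mathbf 1[X_u=(i,1)]}{x_i}-\frac{\mathbf 1[X_u=(i,0)]}{1-x_i}.$$

Let $\sigma\in\{-1,0,1\}^m$ have $r$ nonzero entries. The likelihood ratio of $x+t\sigma$ with respect to $x$ is $\prod_u(1+t\zeta_u)$, where $\zeta_u=\sum_i\sigma_i\xi_{u,i}$. The $\zeta_u$ are independent, with mean zero and variance at most $Cr/m$. Differentiating at $t=0$ and applying the Cauchy–Schwarz inequality, we get for $x\in B^m$
$$\sum_i|\partial_if(x)|\le C\sqrt s,\qquad\Big|\frac{d^2}{dt^2}f(x+t\sigma)\Big|_{t=0}\le\frac{Crs}m. \tag{4.1}$$

### 4.1. Insensitivity to Small Changes

**LEMMA 4.** *Let $x\in B^m$, and let $\tilde x_1,\dots,\tilde x_m\in B$ be independent, with $\mathrm E[\tilde x_i]=x_i$ and $|\tilde x_i-x_i|\le\beta$. Then $|\mathrm E[f(\tilde x)]-f(x)|\le2\Gamma L\beta^2+1/m$.*

*Proof.* Obtain $y$ from $x$ by switching each coordinate to $\tilde x_i$ independently with probability $\theta$. Let $z$ be an independent copy of $\tilde x$. Then
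$$\frac d{d\theta}\mathrm E[f(y)]=\sum_i\mathrm E\big[f(y^{i\to z_i})-f(y^{i\to x_i})\big]=\frac1{1-\theta}\,\mathrm E\sum_{i\text{ not switched}}\big(f(y^{i\to z_i})-f(y)\big).$$
The terms $\partial_if(y)(z_i-x_i)$ have expectation zero. By Lemma 3, the derivative is at most $\Gamma\beta^2/(1-\theta)$ in absolute value. It is also at most $m$. Use the first bound for $\theta\le1-m^{-2}$ and the second for the rest. □

The next lemma shows that a symmetric tester tolerates small perturbations of its input, even if it was not designed to.

**LEMMA 5.** *Suppose that $f$ is symmetric and $K\le m^{1/6}$. Let $x\in B_0^m$ and $y\in[0.9\eta,1-0.9\eta]^m$ satisfy $\|x-y\|_1\le m^{0.6}$. Then*
$$|f(x)-f(y)|\le C\sqrt s\,|\bar x-\bar y|+o(1).$$

*Proof.* Add $\bar x-\bar y$ to every coordinate of $y$. By (4.1), this changes $f$ by at most $C\sqrt s\,|\bar x-\bar y|$. Now the vectors have equal sums and $\|x-y\|_1\le2m^{0.6}$. All values used below are within $o(1)$ of an original coordinate, so they lie in $B$.

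Let $\beta=m^{-0.1}$. Using independent uniform $u_i\in[0,1)$, round both vectors:
$$\tilde x_i=\beta\lfloor x_i/\beta+u_i\rfloor,\qquad \tilde y_i=\beta\lfloor y_i/\beta+u_i\rfloor.$$
By Lemma 4, each rounding changes the expected value of $f$ by $o(1)$.

The difference $\tilde x_i-\tilde y_i$ has mean $x_i-y_i$ and is supported on two adjacent multiples of $\beta$. So it is nonzero with probability at most $|x_i-y_i|/\beta$, and its variance is at most $\beta|x_i-y_i|$. With probability $1-o(1)$, the rounded vectors therefore differ in at most $m^{0.71}$ coordinates, and their sums differ by at most $m^{0.3}$. It suffices to show that in this case $|f(\tilde x)-f(\tilde y)|=o(1)$.

There is a set $S$ of $r\ge m^{0.9}/4$ coordinates on which both vectors take one common value. Starting from $\tilde x$, change the differing coordinates one at a time. With each change, shift all coordinates of $S$ equally so that the sum is preserved. The total shift is at most $m^{0.71}/r=o(1)$.

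We claim that each such move changes $f$ by at most $C\Gamma/r$. Let $i$ be the coordinate being changed, and fix all coordinates outside $S\cup\{i\}$. Let $\varphi(a)$ be the value of $f$ when all coordinates in $S\cup\{i\}$ equal $a$. At that point, symmetry gives $\partial_if=\varphi'(a)/(r+1)$ and $\Lambda_i\le\Gamma/(r+1)$. Hence, when $S$ is at $a$ and coordinate $i$ is at $z$, the value of $f$ is
$$\varphi(a)+\varphi'(a)\frac{z-a}{r+1}\pm\frac\Gamma r\;=\;\varphi\Big(\frac{ra+z}{r+1}\Big)\pm\frac{C\Gamma}r .$$
The equality uses $|\varphi''|\le Crs/m$, from (4.1). A move preserves $ra+z$, and the claim follows.

All moves together change $f$ by at most $C\Gamma m^{-0.19}=o(1)$. The resulting vector differs from $\tilde y$ only on $S$, by at most $m^{0.3}/r$ in each coordinate. By (4.1) and $s\le m^{7/6}$, correcting this changes $f$ by at most $Cm^{7/12-0.6}=o(1)$. □

### 4.2. Proof of Lemma 3

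The quantity $\sum_i\Lambda_i(x)$ is convex in $f$, so we may fix the random string. We also fix $x$. All expectations below are over samples drawn according to $x$.

We first record two inequalities. For $r_1,\dots,r_k\ge0$ let
$$\Delta(r_1,\dots,r_k)=\prod_lr_l-1-\sum_l(r_l-1).$$
Let $\psi(a)=\min\{a^2,|a|\}$ and $\chi(r)=r-1-\ln r$.

**LEMMA 6.** *We have $\Delta\ge-2k\sum_l\psi(r_l-1)$. If all $r_l$ are positive, then also $\Delta\ge-\sum_l\chi(r_l)$.*

*Proof.* The second bound is the inequality $\prod r_l\ge1+\sum\ln r_l$.

For the first, let $a_l=\min\{r_l-1,1\}$ and $\sigma=\sum|a_l|$. We claim that $\prod(1+a_l)\ge1+\sum a_l-2\sigma^2$. If $\sigma\le1$, the terms of degree at least two total at most $e^\sigma-1-\sigma\le\sigma^2$. If $\sigma>1$, the right-hand side is negative. Since $\sigma^2\le k\sum a_l^2$, we get
$$\Delta\ge-\sum_l\big(2ka_l^2+\max\{r_l-2,0\}\big)\ge-2k\sum_l\psi(r_l-1).\qquad\square$$

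We shall apply Lemma 6 to random variables for which $\mathrm E[\Delta]=0$. Then $\mathrm E|\Delta|$ is twice the expectation of the negative part of $\Delta$, so a lower bound suffices.

TRANSCRIPTS. Consider a partition of the positions $1,\dots,s$ into intervals. Its *transcript* $\tau$ lists the state at the end of each interval in each pass. The event that $\tau$ has a given value is a conjunction of conditions on the separate intervals. Hence the intervals are independent given $\tau$.

Given the samples outside an interval $J$, the transcript is determined by the $p$ states at the end of $J$. As the samples are independent, the mutual information satisfies
$$I(X_J;\tau)\le I(X_J;\tau\mid X_{J^c})\le pM.$$

For a symbol $\omega\in[m]\times\{0,1\}$ define
$$\rho_J(\omega)=\frac{1}{|J|\,P(\omega)}\sum_{u\in J}\Pr[X_u=\omega\mid\tau].$$
Thus $P\rho_J$ is the average of the conditional distributions of the samples in $J$. By convexity and superadditivity of the KL-divergence, $\mathrm E[D_{\rm KL}(P\rho_J\|P)]\le pM/|J|$. We have $\rho\ln\rho-\rho+1\ge\psi(\rho-1)/3$ and $P(\omega)\ge\eta/(2m)$. Therefore
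$$\sum_\omega\mathrm E\big[\psi(\rho_J(\omega)-1)\big]\le CpM\cdot\frac m{|J|}. \tag{4.2}$$
We also define
$$v_{J,i}=\mathrm E\Big[\sum_{u\in J}\xi_{u,i}\,\Big|\,\tau\Big]=\frac{|J|}m\big(\rho_J(i,1)-\rho_J(i,0)\big). \tag{4.3}$$

ONE BLOCK. Let $h$ be the power of two in $(m/2,m]$. Adding ignored samples if necessary, partition the stream into at most $3s/m$ *blocks* of length $h$. From now on $\tau$ is the transcript of this partition. For a block $H$ let
$$e_{k,i}=\sum_{Q\subseteq H,\ |Q|=k}\ \prod_{u\in Q}\xi_{u,i},\qquad Z_{H,i}=\sum_{k\ge2}\big|\mathrm E[e_{k,i}\mid\tau]\big| .$$

**LEMMA 7.** *For every block $H$, $\ \sum_i\mathrm E[Z_{H,i}]\le CpML$.*

*Proof.* For $1\le\ell\le\log_2h$, split $H$ into $2^\ell$ equal intervals, and let $\tau_\ell$ be the transcript of the refined partition. It determines $\tau$. Assign a set $Q$ of size $k\ge2$ to the first level $\ell$ at which its elements lie in distinct intervals.

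The sets assigned to level $\ell$ are exactly those that take one position from each of $k$ intervals $J_1,\dots,J_k$, some two of which are the halves of one interval at level $\ell-1$. The number of such families of intervals is at most
$$2^{\ell-1}\binom{2^\ell-2}{k-2}\le\frac{2^{\ell(k-1)}}{(k-2)!}. \tag{4.4}$$

Fix one family, and define $\rho$ and $v$ with respect to $\tau_\ell$. By conditional independence and Jensen's inequality, the family contributes at most $\mathrm E\big|\prod_lv_{J_l,i}\big|$ to $\mathrm E\big|\mathrm E[e_{k,i}\mid\tau]\big|$. Since $k\ge2$,
$$\prod_l\big(\rho_{J_l}(i,1)-\rho_{J_l}(i,0)\big)=\sum_{b\in\{0,1\}^k}(-1)^{k-\sum b_l}\,\Delta\big(\rho_{J_1}(i,b_1),\dots,\rho_{J_k}(i,b_k)\big),$$
because the alternating sum annihilates every term that depends on at most one $b_l$.

Each $\Delta$ here has expectation zero. Indeed, each $\rho$ has expectation 1. So does their product, as the intervals are independent both unconditionally and given $\tau_\ell$. By Lemma 6,
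$$\mathrm E|\Delta|\le4k\sum_l\mathrm E\big[\psi(\rho_{J_l}(i,b_l)-1)\big].$$
Now use (4.2), (4.3) and $|J_l|/m\le2^{-\ell}$ to obtain
$$\sum_i\mathrm E\Big|\prod_lv_{J_l,i}\Big|\le C\,2^kk^2\,pM\,2^{-\ell(k-1)}.$$
By (4.4), level $\ell$ contributes at most $C2^kk^2pM/(k-2)!$. The sum over $k$ converges, and there are $O(L)$ levels. □

ALL BLOCKS. Fix $i$ and $z=x_i+t\in B$. Let
$$r_H=\mathrm E\Big[\prod_{u\in H}(1+t\xi_{u,i})\,\Big|\,\tau\Big].$$
Expanding the product and using $|t|\le1$, we have
$$|r_H-1-tv_{H,i}|\le t^2Z_{H,i}. \tag{4.5}$$

Let $A(\tau)\in\{0,1\}$ be the output. By conditional independence, $f(x^{i\to z})=\mathrm E[A\prod_Hr_H]$. Moreover $\partial_if(x)=\mathrm E[A\sum_Hv_{H,i}]$. Each $r_H$ has expectation 1, and so does their product. The second bound in Lemma 6 therefore gives
$$\big|f(x^{i\to z})-f(x)-t\,\partial_if(x)\big|\le\sum_H\Big(2\,\mathrm E[\chi(r_H)]+t^2\,\mathrm E[Z_{H,i}]\Big). \tag{4.6}$$

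It remains to bound $\chi(r_H)$. Let $N_{H,i}$ be the number of samples in $H$ with label $i$. Let $\bar N=\mathrm E[N_{H,i}\mid\tau]$ and $Y=\bar N^2\mathbf 1[\bar N>L]$. Since $N_{H,i}$ is binomial with mean at most 1, Jensen's inequality gives
$$\mathrm E[Y]\le e^{-L}\,\mathrm E\big[e^{2N_{H,i}}\big]\le C/m.$$

If $r_H\ge1/2$, then $\chi(r_H)\le2\psi(r_H-1)$. If $r_H<1/2$, then $\chi(r_H)\le-\ln r_H$, and Jensen's inequality gives
$$\ln2\le-\ln r_H\le C|t|\bar N.$$
In this case $C|t|\bar N\le C't^2\bar N^2$. If in addition $\bar N\le L$, then $C|t|\bar N\le4CL\,\psi(r_H-1)$. So in all cases
$$\chi(r_H)\le CL\,\psi(r_H-1)+Ct^2Y.$$
By (4.5) and the inequality $\psi(a+b)\le2a^2+2|b|$,
$$\psi(r_H-1)\le2t^2\big(v_{H,i}^2+Z_{H,i}\big).$$
Finally $|v_{H,i}|\le C\bar N$, so $v_{H,i}^2\le CL\,\psi(v_{H,i})+CY$. Substituting into (4.6) yields a bound that does not depend on $z$:
$$\Lambda_i(x)\le C\sum_H\Big(L^2\,\mathrm E[\psi(v_{H,i})]+L\,\mathrm E[Z_{H,i}]+L/m\Big).$$

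By (4.3), $\psi(v_{H,i})\le4\psi(\rho_H(i,1)-1)+4\psi(\rho_H(i,0)-1)$. Sum over $i$, using (4.2) and Lemma 7. Each block contributes at most $CpML^2$, and there are at most $3s/m$ blocks. This proves Lemma 3. □

## 5. Simulating Samples by Queries

We first treat collections whose biases are drawn independently from a population. For an algorithm with acceptance probability $f$, let $F(\pi)=\mathrm E_{y\sim\pi^m}[f(y)]$.

**LEMMA 8.** *Consider a $(p,M,s)$-algorithm with $s\ge m$ and $\Gamma\le\sqrt s$. If one table with parameter $R$ fits both $\pi$ and $\pi'$, then*
$$|F(\pi)-F(\pi')|\le C\sqrt s\,|\bar\pi-\bar\pi'|+C\Gamma L^3/R+2/m .$$

*Proof.* For $0<\theta<1$ let $\pi_\theta=(1-\theta)\pi+\theta\pi'$, and let $y\sim\pi_\theta^m$. Then
$$\frac d{d\theta}F(\pi_\theta)=\int G\,d(\pi'-\pi),\qquad\text{where } G(z)=\sum_i\mathrm E\big[f(y^{i\to z})\big].$$
For $a$ in the support of $\pi_\theta$, let $\ell_a$ be the tangent to $G$ at $a$, and let $\Lambda(a)=\sum_i\mathrm E[\Lambda_i(y)\mid y_i=a]$. Conditioning on $y_i$ does not affect the other coordinates, so
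$$|G(z)-\ell_a(z)|\le\Lambda(a)(z-a)^2\qquad\text{for all }z\in B.$$
By Lemma 3 and (4.1), $\int\Lambda\,d\pi_\theta\le\Gamma$ and $\int|G'|\,d\pi_\theta\le C\sqrt s$.

Let $\lambda$ be the affine function that agrees with $G$ at the endpoints of $B$. At both endpoints $|\lambda-\ell_a|\le\Lambda(a)$. Hence the slope of $\lambda-\ell_a$, and its values on $[0,1]$, are at most $C\Lambda(a)$ in absolute value. Averaging over $a$ shows that the slope of $\lambda$ is at most $C(\sqrt s+\Gamma)\le C\sqrt s$ in absolute value.

Let $g=G-\lambda$ on $B$, and let $g=0$ elsewhere. If $z\notin B$ and $a\in B_0$, then $|z-a|\ge\eta/2$. Therefore
$$|g(z)-(\ell_a-\lambda)(z)|\le C\Lambda(a)(z-a)^2\qquad\text{for all }z\in[0,1].$$
Thus $g$ is both $(\pi,C\Gamma/(1-\theta))$-smooth and $(\pi',C\Gamma/\theta)$-smooth. Apply Lemma 2 twice, with the same number $\hat g$. We get
$$\Big|\frac d{d\theta}F(\pi_\theta)\Big|\le C\sqrt s\,|\bar\pi-\bar\pi'|+\frac{C\Gamma L^2}R\Big(\frac1\theta+\frac1{1-\theta}\Big).$$
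Integrate this over $[m^{-2},1-m^{-2}]$. On the remainder use the trivial bound $m$. □

Drawing the biases independently from $\pi_x$ moves the grand mean by about $m^{-1/2}$, and a tester with many more than $m$ samples may notice this. We therefore apply Lemma 8 to an algorithm that first restores the grand mean.

*Proof of Theorem 1.* Let $\mathcal A$ be the sampling tester. By applying a random permutation to the labels, we may assume that its acceptance probability $f$ is symmetric. Let $\kappa=m^{-0.45}$, and let $C_1$ be a large integer constant. Given $\hat\mu$, define an algorithm $\mathcal A'$ as follows.

1. Read $C_1s$ samples, and let $\hat y$ be the fraction of heads.
2. Let $a=\hat y+(\hat\mu-\hat y)/\kappa$. If $a\notin[0,1]$, reject.
3. Run $\mathcal A$ on $s$ further samples. Independently for each sample, with probability $\kappa$, replace its outcome by a flip of bias $a$.

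The replacements are determined by $a$ and the random string, so they are the same in all passes. The algorithm uses $p$ passes, $M+O(\log m)=O(M)$ bits and $O(s)$ samples. Its parameter in Lemma 3 is $O(KL^2)\le\sqrt m$, so Lemma 8 applies to it. Let $F(\pi)$ denote its acceptance probability on $y\sim\pi^m$.

We claim that for every $x\in B_0^m$ with $|\bar x-\hat\mu|\le c_0/\sqrt s$,
$$|F(\pi_x)-f(x)|\le1/20. \tag{5.1}$$
Let $y\sim\pi_x^m$. Then $\mathrm E|\hat y-\bar y|\le(C_1s)^{-1/2}$ and $\mathrm E|\hat y-\hat\mu|=O(m^{-1/2})$. So $a\in[0,1]$ with probability $1-o(1)$. In this case $\mathcal A$ receives independent samples from the collection $y'$ given by $y'_i=(1-\kappa)y_i+\kappa a$. Its grand mean is
$$\bar y'=\hat\mu+(1-\kappa)(\bar y-\hat y).$$

After sorting both vectors, $\|x-y\|_1$ is $m$ times the $L_1$ distance between their empirical distribution functions. Its expectation is at most $\sqrt m$. Also $\|y-y'\|_1\le m^{0.55}$. Hence with probability $1-o(1)$, Lemma 5 applies to $x$ and a permutation of $y'$. It gives
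$$|F(\pi_x)-f(x)|\le C\big(c_0+C_1^{-1/2}\big)+o(1).$$
This proves (5.1) when $C_1$ is large and $c_0$ is small. We now fix $C_1$.

---

**Algorithm 2** The query tester

1. Run EstimateTable($R$), where $R=\Theta(KL^5)$ is a power of two.
2. If there is $x'\in\mathcal Y$ such that $|\bar x'-\hat\mu|\le c_0/\sqrt s$ and the table fits $\pi_{x'}$, then ACCEPT. Otherwise REJECT.

---

By Lemma 1, the algorithm performs $O(K^2L^{15})$ queries, and with probability at least $9/10$ the table fits $\pi_x$, where $x$ is the input. Assume that it does. If $x\in\mathcal Y$, then the algorithm accepts.

Suppose that $x\in\mathcal N$ and that the algorithm accepts because of some $x'$. The table fits both $\pi_x$ and $\pi_{x'}$, and $|\bar x-\bar x'|\le2c_0/\sqrt s$. Take $c_0$ small enough and the constant in $R$ large enough, in terms of $\eta$ and $C_1$. Then Lemma 8 gives $|F(\pi_x)-F(\pi_{x'})|\le1/20$. By (5.1), $|f(x)-f(x')|\le3/20$. This contradicts $f(x)\le1/3$ and $f(x')\ge2/3$. □

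*Proof of Corollary 2.* Item 2 implies Item 1. Item 1 implies Item 3 by Theorem 1, after increasing $s$ and $M$ if necessary.

Assume Item 3, and reduce the error of the query tester by repetition. Let $q$ be its number of queries. Estimate the grand mean from $m\,\mathrm{polylog}(m)$ samples, and then answer each query by waiting for the next sample with the requested label. With high constant probability $O(qm)$ further samples suffice. Only the estimate and the answers need to be stored. □

## 6. Clustered Means and Similar Means

### 6.1. Proof of Theorem 3

Identifying the cluster of a coin takes few flips. Suppose that we know the clusters of $r$ coins. Then we know exactly what their average bias would be under $x$. We can check this prediction using one counter for all $r$ coins together, and that counter receives $r$ flips in every $m$ samples. For $r\approx1/\delta$, both steps take about $m/\delta$ samples.

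---

**Algorithm 3** Distinguishing a drifted pair

1. Let $r=\min\{m,\lceil1600\sqrt b/(c^2\delta)\rceil\}$. Use the random string to select a uniform set $S$ of $r$ labels.
2. Process $S$ in batches of at most $b$ labels. For each batch, read $\Theta(m\log m)$ samples and estimate the bias of each of its coins. Let $a_{j(i)}$ be the value among $a_1,\dots,a_k$ that is closest to the estimate for coin $i$. Retain only the number of coins assigned to each value.
3. Read $\Theta(m/(r\delta^2))$ samples. Let $\hat y$ be the fraction of heads among those whose label is in $S$.
4. If $\big|\hat y-\frac1r\sum_{i\in S}a_{j(i)}\big|\le c\delta/3$, output "$x$". Otherwise output "$x'$".

---

*Proof of Item 2.* Since $b\le\sqrt b/\delta\le m$, we have $r=\Theta(\sqrt b/\delta)$ and $r\ge b$. The number of samples is
$$O\Big(\frac rb\,m\log m+\frac m{r\delta^2}\Big)=O\Big(\frac{m\log m}{\delta\sqrt b}\Big),$$
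and the algorithm keeps $O(b+k)$ counters.

By Chernoff's bound, with probability at least $0.9$ all estimates in Step 2 have error at most $c/4$, and $\hat y$ is within $c\delta/4$ of the average bias in $S$. Assume that this is so. As $\delta\le c/10$, every coin is assigned to its own cluster.

Let $Z$ be the average bias in $S$ minus $\frac1r\sum_{i\in S}a_{j(i)}$. Under $x$ we have $Z=0$, and the output is correct. Under $x'$, the variable $Z$ is the average of $a'_{j(i)}-a_{j(i)}$ over $S$. Its expectation over the choice of $S$ is $\sum_jq'_j(a'_j-a_j)$, which is at least $c\delta$ in absolute value. Its variance is zero if $r=m$, and at most $\delta^2/r\le(c\delta/40)^2$ otherwise. By Chebyshev's inequality, $|Z|\ge3c\delta/4$ with probability at least $0.99$. In that case the output is correct as well.

*Proof of Item 1.* Permute the coins at random, and reveal the cluster of a coin when it is first queried. Consider an algorithm with $q\le cm/10$ queries. Condition on any history in which $t$ coins were seen, $t_j$ of them from cluster $j$.

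Under $x$, a new coin is in cluster $j$ with probability $(q_jm-t_j)/(m-t)$. Under $x'$ the same holds with $q'_j$. These probabilities are at least $c/2$ and differ by at most $2\delta$. Given the cluster, the two probabilities of heads lie in $[c/2,1-c/2]$ and differ by at most $\delta$.

Thus each query adds $O(\delta^2)$ to the KL-divergence between the two distributions of the history. By the chain rule and Pinsker's inequality, $q=\Omega(\min\{m,1/\delta^2\})=\Omega(1/\delta^2)$. The grand mean is the same in both cases, so it does not help.

*Proof of Item 3.* If $K>m^{1/6}$, then $K>1/\delta$. Otherwise Theorem 1, with $\eta=c/2$, and Item 1 give $K^2\log^{15}m=\Omega(1/\delta^2)$. □

### 6.2. No Speedup for Similar Means

As in [13], a collection has $\gamma$-similar means if all $x_i$ lie in an interval of length $\gamma$. The distance between two collections is the average $\ell_1$ distance between corresponding distributions.

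**COROLLARY 4.** *Let $0\le\gamma\le1/2$ and $0<\epsilon\le1/30$, and let $m$ be sufficiently large. Every $(p,M,s)$-algorithm with $s\ge m$ that distinguishes collections with $\gamma$-similar means from those that are $\epsilon$-far has $pMs=\Omega\big(m/(\epsilon^2\log^3m)\big)$.*

*Proof.* Let $\eta=1/4$. Let $\lfloor m/2\rfloor$ coordinates of $x$ equal $(1-\gamma)/2$, and let the others equal $(1+\gamma)/2$. Obtain $\tilde x$ by adding $\pm3\epsilon$ to each coordinate, with independent uniform signs.

With probability $1-o(1)$, the vector $\tilde x$ contains at least $m/5$ disjoint pairs of coordinates that differ by $\gamma+6\epsilon$. Repairing such a pair costs at least $6\epsilon$ in $\ell_1$ distance, so $\tilde x$ is $\epsilon$-far from the property. Since $x$ has the property, $f(x)-\mathrm E[f(\tilde x)]\ge1/3-o(1)$. By Lemma 4, $\Gamma L\epsilon^2=\Omega(1)$. □

For coins, the query tester of [13] keeps only a constant number of counters, and waiting for its queries takes $\tilde O(m/\epsilon^2)$ samples. Hence, when $pM$ is polylogarithmic, this simulation is optimal up to polylogarithmic factors among testers with $s\ge m$.
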